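# The Aharoni–Haxell Theorem for Independent Matching Width Is PPAD-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall's theorem for hypergraphs, due to Aharoni and Haxell, gives a system of disjoint representatives for a family of hypergraphs if the union of any $k$ of them contains a matching that cannot be pinned by fewer than $k$ disjoint edges. We prove that finding the representatives is PPAD-complete when a circuit supplies these matchings. Hardness holds even if all edges have constant size and all supplied matchings are correct. It carries over to hyperassignments in partitioned hypergraphs of constant part size. For unbounded edge size, finding representatives or refuting a supplied matching remains PPAD-complete when the hypothesis is strengthened by any polynomial factor. Our hardness proof uses that the pinning edges are disjoint, and the version with arbitrary pinning edges remains open.

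## 1 Hypergraph Matching Terminology

**Definition 1.1.** A *hypergraph* is a finite set of nonempty sets, called *edges*. A *matching* is a set of pairwise disjoint edges. An edge set $K$ *pins* an edge set $M$ if every edge of $M$ meets an edge of $K$.

The *independent matching width* $\operatorname{imw}(H)$ is the largest $k$ such that some matching $M\subseteq H$ is pinned by no matching $K\subseteq H$ with $|K|<k$. Allowing arbitrary sets $K\subseteq H$ gives the *matching width* $\operatorname{mw}(H)\le\operatorname{imw}(H)$.

**Definition 1.2.** For hypergraphs $H_1,\dots,H_n$ and $B\subseteq\{1,\dots,n\}$, let $H_B$ be the union of the $H_i$ with $i\in B$, where each edge remembers its index $i$. A *system of disjoint representatives* (SDR) is a matching with one edge from each $H_i$.

**Theorem 1.3** ([AH00]). *If $\operatorname{imw}(H_B)\ge|B|$ for all $B$, then an SDR exists.*

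The names of the two parameters are from [ABZ02]. The theorem is often quoted with the stronger hypothesis $\operatorname{mw}(H_B)\ge|B|$.

Borndörfer and Heismann [BH15] observe that the theorem applies to the hypergraph assignment problem. They consider it impractical because exponentially many conditions must be checked. We remove this obstacle by making the required matchings part of the input. Let $\lambda=\lambda(n)\ge1$ be an integer.

**Problem 1.4** ($\mathrm{Hall}_\lambda$).

**Input:** Hypergraphs $H_1,\dots,H_n$ and a circuit that computes an edge set $M_B$ for every nonempty $B\subseteq\{1,\dots,n\}$.

**Output:** An SDR or an *objection*. An objection is a set $B$ for which $M_B$ is not a matching in $H_B$, or a set $B$ together with a matching $K\subseteq H_B$ that pins $M_B$ and has $|K|\le\lambda(|B|-1)$.

Theorem 1.3 is proved with Sperner's lemma. An earlier Hall-type theorem of Haxell [Hax95] has a local search proof. Annamalai [Ann18] made that proof efficient for constant edge size, at an arbitrarily small loss in the hypothesis, and Graf and Haxell [GH20] extended this to independent transversals. They asked for algorithmic versions of the criteria that have only topological proofs [GH20, Section 8]. The lack of such algorithms also affects applications of the topological method [Mes01] to allocation problems [HS23].

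We answer the question negatively for Theorem 1.3, unless all of PPAD [Pap94] is solvable in polynomial time. Theorem 4.4 shows that $\mathrm{Hall}_1$ is PPAD-complete, and that it is hard already for constant edge size and instances without objections. Hence no proof of Theorem 1.3 can place the problem in the local search class PLS unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$. For unbounded edge size, $\mathrm{Hall}_\lambda$ is PPAD-complete for every polynomial $\lambda$. We make no hardness claim under the hypothesis $\operatorname{mw}(H_B)\ge|B|$, or for its consequences such as Ryser's bound for tripartite hypergraphs.

**Definition 1.5** (see [BH15]). Let $V,W$ be disjoint sets of equal size, each divided into *parts*. In a *partitioned directed hypergraph*, every hyperarc is the union of a nonempty *tail* inside a part of $V$ and a *head* of the same size inside a part of $W$. A *hyperassignment* is a set of hyperarcs that partitions $V\cup W$.

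A *configuration* of a part $P\subseteq V$ is a set of disjoint hyperarcs whose tails partition $P$. The hypergraph $H_P$ has one edge for each configuration, namely the union of its heads. We call a part of $V$ *spare* if it is a single vertex joined by an arc to every vertex of $W$.

An SDR for the non-spare parts extends at once to a hyperassignment. Corollary 4.5 shows that finding a hyperassignment guaranteed in this way by Theorem 1.3 is PPAD-hard for constant part size.

## 2 Membership in PPAD and Forcing Networks

**Theorem 2.1.** *$\mathrm{Hall}_\lambda$ is in PPAD.*

*Proof.* We may take $\lambda=1$. We use the following form of Sperner's lemma. Let $m$ be given in binary, and let a circuit give every $p\in\mathbb Z^n_{\ge0}$ with $\sum p_i=m$ a label $i$ with $p_i>0$. Finding $n$ points with distinct labels and pairwise $\ell_\infty$-distance at most 1 is in PPAD, by path following in Kuhn's triangulation; see [Pap94] and [EY10, Section 2].

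Let $y$ be a nonnegative integer weighting of the edges whose support is a matching in $H_B$ with fewer than $|B|$ edges. Put $K_\theta=\{e:y_e>\theta\}$, and let $a(\theta)$ be the first edge of $M_B$ that meets no edge of $K_\theta$. If this edge does not exist, or $M_B$ is not a matching in $H_B$, we have an objection. Otherwise define, for an integer $\mu\ge0$,
$$\Phi_{B,\mu}(y)=(y-\mu\mathbf 1)_+ +\sum_{\theta=0}^{\mu-1}\chi_{a(\theta)},$$
where $\chi_e$ is the unit vector of $e$.

There are at most $|K_0|-|K_\mu|+1$ different edges $a(\theta)$ in this sum. So $\Phi_{B,\mu}(y)$ is computable in polynomial time, and its support is a matching in $H_B$ with at most $|B|$ edges. The following estimates hold.

1. $\|\Phi_{B,\mu}(y)\|_\infty\ge\max\{\mu,\|y\|_\infty\}/n$.
2. $\|\Phi_{B,\mu+1}(y)-\Phi_{B,\mu}(y)\|_1\le n$.
3. $\|\Phi_{B,\mu}(y)-\Phi_{B,\mu}(y')\|_1\le3\|y-y'\|_1$, because the sets $K_\theta$ of $y$ and $y'$ differ for at most $\|y-y'\|_1$ integers $\theta$.

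For a point $p$, let $\mu_B(p)$ count the integers $h\ge1$ with $\{i:p_i\ge h\}=B$. The nonempty sets $B$ with $\mu_B(p)>0$ form a chain. Starting from $0$, apply the maps $\Phi_{B,\mu_B(p)}$ in increasing order of $B$, and call the result $y(p)$. Label $p$ with the index of a heaviest edge of $y(p)$. If an objection appears during this computation, use any admissible label.

Some $\mu_B(p)$ is at least $m/n^2$, so a heaviest edge has weight at least $m/n^{n+2}$. If $\|p-p'\|_\infty\le1$, then $|\mu_B(p)-\mu_B(p')|\le2$ for all $B$. Run the two computations side by side through their at most $2n$ sets, ordered by size. Each set increases their distance from $\delta$ to at most $3\delta+2n$. Thus $\|y(p)-y(p')\|_1\le2n9^n$.

Choose $m>2n9^n\cdot n^{n+2}$ and consider $n$ neighboring points with distinct labels. Either one of them gives an objection, or their $n$ heaviest edges all lie in the support of $y$ at the first point. In the second case these edges form an SDR. □

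For hardness we start from a fixed point problem with only two feedback variables.

**Definition 2.2.** A *forcing network* has nodes $1,\dots,N$ with values $x_v\in\{0,\dots,4\}$. Each node $v$ has *raising* and *lowering conditions*, which are partial assignments to other nodes. We require:

- **(N1)** The conditions of a node $v\ge3$ involve only nodes smaller than $v$.
- **(N2)** Any raising condition and any lowering condition of the same node give some node values that differ by at least 2.

An assignment is a *solution* if $x_v=4$ whenever a raising condition of $v$ holds, and $x_v=0$ whenever a lowering condition of $v$ holds. The network is *$b$-bounded* if every condition involves at most $b$ nodes, and every node has at most $b$ conditions and occurs in at most $b$ conditions.

Simulating circuits with an undefined truth value, as we do next, follows Pure-Circuit [DFHM22]. A different restriction of Pure-Circuit is derived from a two-dimensional problem in [HLN26].

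**Lemma 2.3.** *For some constant $b$, finding a solution of a $b$-bounded forcing network is PPAD-hard.*

*Proof.* Let a circuit describe a coloring $\gamma:\{0,\dots,2^k-1\}^2\to\{0,1,2\}$. Suppose that the left side has color 1, the right side avoids 1, the bottom avoids 0, and the top avoids 2. Finding a unit square with all three colors is PPAD-hard [CD09].

Put $\ell=k+2$ and color $p\in\{0,\dots,2^\ell-1\}^2$ by $\gamma(\lfloor p/4\rfloor)$. Distances are taken in $\ell_\infty$. Let $f_1(p)$ be true if $p$ has color 1. Let $f_2(p)$ be true if no point within distance 2 of $p$ has color 0.

*Gates.* Read $0,1$ as false, $3,4$ as true, and $2$ as undefined. A Boolean gate with at most two inputs becomes a node. Its raising (lowering) conditions are the input assignments all of whose Boolean completions give true (false). Assignments that differ by at most 1 everywhere have a common completion, so (N2) holds. Copy gates keep the fan-out bounded.

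*Coordinates.* For $v\in\{1,2\}$ put $\xi_1=x_v$ and add nodes $\xi_2,\dots,\xi_\ell$. The node $\xi_{t+1}$ is lowered if $\xi_t\in\{0,4\}$ and raised if $\xi_t=2$. In a solution, a 0 or 4 is followed only by zeros, and a 2 is followed by $4,0,0,\dots$.

Let $a_v$ be the number whose reflected Gray code has $t$-th bit 1 exactly when $\xi_t\ge2$. Then $x_v=0$ gives $a_v=0$, and $x_v=4$ gives $a_v=2^\ell-1$. In this code, flipping the last bit, or the bit before the last 1, changes the number by 1.

We attach two *readers* to each coordinate.

- The first is *active* if $\xi_\ell\in\{1,2,3\}$. It outputs $(\xi_1,\dots,\xi_{\ell-1},\text{false})$.
- The second is active if $\xi_\ell\ne2$. It computes $o_{\ell+1}=\text{true}$ and $o_t=\neg\xi_t\wedge o_{t+1}$. It outputs $\xi_t\vee(\xi_{t+1}\wedge o_{t+2})$ for $t<\ell$, followed by $\xi_\ell$.

If the first reader is active, then $\xi_1,\dots,\xi_{\ell-1}$ are odd and hence defined. The second reader sets the bit before the last 1 to 1. If $\xi_s=2$ with $s<\ell$, then $o_t$ is false for $t\le s+1$ and $o_{s+2}$ is true, so all its outputs are still defined. Thus every active reader outputs the code of a number within 1 of $a_v$.

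*Feedback.* For each of the four pairs of readers, one per coordinate, add a circuit that decodes a point $p$ and computes $f_1(p)$ and $f_2(p)$. It is active if both its readers are. The raising (lowering) conditions of $v\in\{1,2\}$ are the assignments to the two last digits and the four $f_v$-outputs in which every active circuit outputs true (false). Any two values of $\xi_\ell$ that differ by at most 1 have a common active reader, so (N2) holds.

In a solution, the points of the active circuits form a nonempty set $U$ of diameter at most 2. If $f_v$ is true on all of $U$, then $p_v\ge2^\ell-2$ on $U$. If it is false on all of $U$, then $p_v\le1$ on $U$.

By the boundary conditions, $U$ therefore contains a point of color 1 and a point $u$ of another color. This color is not 0: either $f_2$ is true somewhere on $U$, or $u$ lies at the bottom. So $u$ has color 2 and does not lie at the top. Hence $f_2$ is false somewhere on $U$. All three colors now occur within pairwise distance 4, which gives the required square for $\gamma$. □

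## 3 A Collapsing Sequence

Fix a $b$-bounded forcing network. All constants below depend only on $b$. We construct a complex and remove its cells in polynomially many steps. All steps but one are collapses in the sense of combinatorial topology, and the remaining step removes only cells that encode solutions.

Write $x_v^a$ for the value $a$ of node $v$, and regard conditions as sets of values. A *raising violation* of $v$ is a raising condition together with some $x_v^a$, $a<4$. A *lowering violation* is a lowering condition together with some $x_v^a$, $a>0$. Violations of nodes 1 and 2 are *feedback violations*. A *gap* of $v$ is a set $\{x_v^a,x_v^{a'}\}$ with $a'\ge a+2$.

Form a list $R_1,\dots,R_q$ as follows. For $v=1,\dots,N$, list first the violations of $v$ if $v\ge3$, and then the gaps of $v$ by decreasing length $a'-a$. The *target* $w(R_s)$ is $x_v^4$ for a raising violation, $x_v^0$ for a lowering violation, and $x_v^{a+1}$ for a gap. We write $\sigma+w$ for $\sigma\cup\{w\}$.

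**Lemma 3.1.** *If a set $\sigma$ contains $R_s$ but none of $R_1,\dots,R_{s-1}$, then so does $\sigma+w(R_s)$.*

*Proof.* Let $R_s$ belong to $v$. By (N1), only sets belonging to $v$ matter.

Let $R_s$ be a raising violation. As $\sigma$ has no gap at smaller nodes, (N2) shows that it contains no lowering condition of $v$. Thus adding $x_v^4$ creates no violation of $v$. The lowering case is symmetric.

Let $R_s=\{x_v^a,x_v^{a'}\}$ be a gap. If $v\ge3$, then $\sigma$ contains no condition of $v$, since one of these two values would complete a violation. All values of $v$ in $\sigma$ lie between $a$ and $a'$, so every new gap is shorter than $R_s$. □

**Definition 3.2.** The *variables* are the sets $\{x_v^0,\dots,x_v^4\}$, the *switches* $\{e_s,\bar e_s\}$ for $1\le s\le q$, and the *clock* $\{c_0,c_1,c_2,c_3\}$. The *values* are their elements, the *signs* $1^+,1^-,2^+,2^-$, and a symbol $\star$. The *conflicts* are the pairs
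$$c_0c_2,\quad c_1c_3,\quad v^+v^-\ (v=1,2),\quad e_{s+1}\bar e_s\ (s<q),\quad \star c_0,\quad\star c_1,\quad\star c_2,\quad\star\bar e_q .$$
The *static sets* are the sets $R_s+e_s$, and the sets $Z+\star$ for feedback violations $Z$. A *cell* is a set of values that meets every variable and contains no conflict and no static set.

If a cell contains $e_s$, then it contains $e_1,\dots,e_s$ and none of $R_1,\dots,R_s$. Consequently, a cell without $\bar e_q$ has no gap. If it also has no feedback violation, then any choice of node values from it is a solution.

**Definition 3.3.** A *block* consists of a set $\Gamma$ of values, its *guard*, and *steps* $(L_1,w_1),\dots,(L_k,w_k)$ with $L_k=\emptyset$. Step $t$ has *pattern* $\Gamma\cup L_t$ and *target* $w_t$. In a sequence of blocks, a cell *reaches* a step if it contains its pattern but no pattern of an earlier step.

A step with target $w$ is *valid* if the following hold.

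- The pattern does not contain $w$. If $w$ belongs to a variable, the pattern contains another value of that variable.
- Whenever a cell $\sigma$ reaches the step, $\sigma+w$ is a cell that reaches it.

Since $L_k=\emptyset$, avoiding all patterns of a block is the same as avoiding its guard.

For $v=1,2$, the *boundary sets* are $\{v^+,x_v^a\}$ with $a>0$ and target $x_v^0$, and $\{v^-,x_v^a\}$ with $a<4$ and target $x_v^4$. Let $\mathcal A$ list the boundary sets, followed by $\{\bar e_q\}$. The *sweep* of a boundary set $R$ is the list of steps
$$(\{e_q\},\bar e_q),\ \dots,\ (\{e_1\},\bar e_1),\ (\emptyset,w(R)).$$
The sweep of $\{\bar e_q\}$ is
$$(R_1,w(R_1)),\ (\{\bar e_1\},e_1),\ (R_2,w(R_2)),\ (\{\bar e_2\},e_2),\ \dots,\ (R_q,w(R_q)),\ (\emptyset,e_q).$$

For a feedback violation $Z$ of $v$, let $\operatorname{sgn}Z$ be $v^+$ if $Z$ is raising and $v^-$ otherwise. Let $\mathcal B$ consist of $\{\bar e_q\}$ and of the sets obtained by adding to each such $Z$ the sign opposite to $\operatorname{sgn}Z$. Every member of $\mathcal B$ contains a member of $\mathcal A$.

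Our sequence has ten phases, with one block for each guard below. Outside phases 1 and 7, every block has a single step.

| Phase | Guards | Targets or steps |
|---|---|---|
| 1 | $R\cup\{c_0,c_1\}$, $R\in\mathcal A$ | sweep of $R$ |
| 2 | all $R+c_1$, then all $R+c_2$, $R\in\mathcal A$ | $c_2$, then $c_3$ |
| 3 | $R+c_3$, $R\in\mathcal B$ | $c_0$ |
| 4 | $Z\cup\{c_3,c_0\}$, $Z$ a feedback violation | $\operatorname{sgn}Z$ |
| 5 | $\{c_3,c_0,1^-,2^-\}$ | none (the *critical step*) |
| 6 | $\{c_3,c_0,1^-\}$, then $\{c_3,c_0\}$ | $2^+$, then $1^+$ |
| 7 | $R+c_0$, $R\in\mathcal A$ | sweep of $R$ |
| 8 | $\{c_0\}$, $\{c_1\}$, $\{c_2\}$ | $c_1$, $c_2$, $c_3$ |
| 9 | $Z+c_3$, $Z$ a feedback violation | $\operatorname{sgn}Z$ |
| 10 | $\{c_3\}$ | $\star$ |

There are $O(1)$ blocks. All guards, sets $L_t$ and static sets have size $O(1)$, and each value lies in $O(1)$ of them. Signs occur only in guards.

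**Lemma 3.4.** *Every step except the critical one is valid. A cell that reaches the critical step yields a solution of the network.*

*Proof.* The second claim holds because phases 3 and 4 exclude $\bar e_q$ and all feedback violations. The first requirement for validity can be read off the table and the sweeps. For the second, let $\sigma$ reach the step in question.

*Phases 1 and 7.* The clock values in $\sigma$ are exactly $c_0,c_1$ in phase 1. In phase 7 the only one is $c_0$, by phases 1 and 6. So $\star\notin\sigma$, and only patterns of the current phase can be created.

Consider the sweep of a boundary set. The target $\bar e_s$ can be added because $e_{s+1}\notin\sigma$ when $s<q$, and it occurs in no earlier pattern of the phase. At the last step $\sigma$ contains no $e_s$, so no static set is created. The target $w(R)$ occurs in earlier guards of the phase only together with the opposite sign.

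Consider the sweep of $\{\bar e_q\}$. At the step for $R_s$, the cell contains none of $e_s,\dots,e_q$. By Lemma 3.1, adding $w(R_s)$ creates no static set and no earlier pattern of the block. It could create a boundary set only if $R_s$ is a gap of some $v\le2$. But then $\sigma$, which contains no boundary set, contains no sign of $v$. At the step with target $e_s$, the cell contains neither $\bar e_{s-1}$ nor $R_s$, and $e_s$ occurs in no guard and no earlier pattern of the block.

*Phase 2.* For the step from $c_j$ to $c_{j+1}$, earlier guards exclude $c_{j-1}$, and $\star\notin\sigma$. The target occurs in no earlier pattern.

*Phase 3.* Phase 2 excludes $c_2$. Also $\star\notin\sigma$, since $\sigma$ contains $\bar e_q$ or a feedback violation. The target $c_0$ occurs earlier only together with $c_1$, which conflicts with $c_3$.

*Phases 4 and 9.* The clock values are exactly $c_3,c_0$ in phase 4, and $c_3$ in phase 9. So only guards of phase 3 could be created. By phase 3, $\sigma$ contains neither $\bar e_q$ nor the sign opposite to $\operatorname{sgn}Z$. It thus has no gap, and by (N2) it contains no violation of the same node in the opposite direction. Hence $\operatorname{sgn}Z$ can be added.

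*Phase 6.* For the target $v^+$, the preceding guard excludes $v^-$. Again only guards of phase 3 could be created, and phase 4 excludes all feedback violations.

*Phase 8.* For the step from $c_j$ to $c_{j+1}$, the cell contains no member of $\mathcal A$, by phase 7 or 2. It contains neither $c_{j-1}$ (indices modulo 4) nor $\star$. An earlier guard containing $c_{j+1}$ contains a member of $\mathcal A$, or else $j=2$ and it contains $c_0$.

*Phase 10.* The cell contains none of $c_0,c_1,c_2,\bar e_q$ and no feedback violation. So $\star$ can be added. □

## 4 Independent Transversals and the Hardness Proof

We now build a graph $G$ whose vertices are divided into *classes*. An *independent transversal* is an independent set with one vertex from each class. The graph contains three copies of the collapsing sequence. They do not restrict the network solutions that can be encoded, and they serve to make the hypothesis of Theorem 1.3 hold.

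**Definition 4.1.** Every variable is a class. A further class $Y$ consists of the signs, $\star$, and three *roots* $\rho_0,\rho_1,\rho_2$, which do not count as values. The conflicts are edges. A *clause on* a vertex set $Q$ is a class with one *witness* $\neg a$ for each $a\in Q$, and $\neg a$ is adjacent to $a$.

The classes other than $Y$ are arranged in a rooted tree. Its *trunk* consists of the clock, the node variables, a clause on each static set, and the switches $1,\dots,q$, in this order. Three *branches* $i=0,1,2$ follow the last switch.

Branch $i$ runs through the blocks in order. For each step $t$ of a block with guard $\Gamma$, it has two consecutive classes:

- a *relay*, consisting of a new vertex $g_t$ and the witnesses of a clause, which is on $\Gamma+\rho_i$ if $t=1$ and on $\{g_{t-1}\}$ otherwise;
- a *step clause* on $L_t+g_t$.

Each block is followed by its *seal*, a clause on $\Gamma+\rho_i$. The branch finishes with a class $\{z_i\}$. Every $z_i$ is adjacent to all three roots. In addition, $z_0$ is adjacent to $1^-$ and $2^-$, and $z_v$ is adjacent to $v^+$ for $v=1,2$.

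All vertices so far are *ordinary*. Finally, every class with a predecessor in the tree receives a *token*, which is adjacent to all ordinary vertices of that predecessor.

The graph has polynomial size, and its degrees and class sizes are $O(1)$. Below, the word "clause" does not include relays.

**Lemma 4.2.** *Every independent transversal of $G$ yields a solution of the network.*

*Proof.* The clock has no token. By induction along the tree, the transversal uses no token. It therefore contains $z_0,z_1,z_2$, so its vertex in $Y$ is $\star$. The witnesses in the trunk show that its values contain no static set. They thus form a cell without $\bar e_q$ and without feedback violations. □

For a set $B$ of classes, let $G_B$ be the subgraph induced by their union. A set $D$ *dominates* $I$ if every vertex of $I$ has a neighbor in $D$.

**Lemma 4.3.** *There is a constant $\kappa$ with the following property. For every $B$ with $|B|\ge2$, one can compute in polynomial time an independent set $I_B$ of $G_B$ such that:*

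1. *every independent set $D$ of $G_B$ that dominates $I_B$ has $|D|\ge|B|$ and yields a solution of the network;*
2. *$I_B$ contains at least $|B|-\kappa$ vertices with pairwise disjoint neighborhoods.*

*Proof.* We choose an independent set $S$ of ordinary vertices of $G_B$. The set $I_B$ consists of $S$ and all tokens of $G_B$ that have no neighbor in $S$.

If $G_B$ has an isolated vertex, take $S$ to consist of this vertex, or $S=\emptyset$ if it is a token. Then $I_B$ cannot be dominated. So assume there is no isolated vertex. Because of the tokens, $B$ is closed under predecessors.

The set $B$ meets a branch. Otherwise $Y\notin B$, since $\rho_0$ would be isolated, and so $B$ is an initial segment of the trunk. Its last class is not the clock. That class contains an isolated vertex, namely a node value, $\neg e_s$, $\neg\star$ or $\bar e_s$.

Call the last class in $B$ of a branch its *end*. An end is not a relay, since its vertex $g_t$ would be isolated. Let $D$ be an independent set of $G_B$ that dominates $I_B$. We use two facts.

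- **(T)** If a class $C$ has a successor in $B$ and misses $S$, then $D$ contains an ordinary vertex of $C$. If $C$ is a clause on $Q$, this implies $Q\not\subseteq D$.
- **(W)** Let $\neg a\in S$ lie in a class $C$. If $C$ is an end, or $D$ contains an ordinary vertex of $C$, then $a\in D$.

Fact (T) holds because the token of the successor must be dominated. Fact (W) holds because the only neighbors of $\neg a$ other than $a$ are tokens of successors of $C$, and none of these is in $D$. We apply the first of the following cases that fits. Only in Case 2 can $D$ exist.

*Case 1: the end of branch $i$ is a seal.* Let $S$ consist of its witnesses. By (W), $\Gamma+\rho_i\subseteq D$. By (T), $D$ contains an ordinary vertex of each relay of this block. By induction these vertices are $g_1,\dots,g_k$. But the last step clause is on $\{g_k\}$, which contradicts (T).

*Case 2: the end of branch $i$ is the clause of the critical step.* Let $S$ consist of the witnesses of this clause and of its relay. Applying (W) twice gives
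$$g_1,\ c_3,\ c_0,\ 1^-,\ 2^-,\ \rho_i\in D .$$
By (T), $D$ meets every class of $B$ except possibly $Y$ and the at most three ends. It also has a second clock value and three vertices in $Y$. Hence $|D|\ge(|B|-4)+1+3=|B|$.

By (T) for the trunk and for the seals of branch $i$, the values in $D$ form a cell that reaches the critical step. Lemma 3.4 gives a solution.

*Case 3: the end of branch $i$ is the clause of a step $t$ with guard $\Gamma$ and target $w$.* Call a class of $B$ *open* if it is this end, is a relay, or contains a witness $\neg w$. Let $S$ consist of all witnesses in open classes other than the witnesses $\neg w$, together with $w$ if $w$ is in $G_B$. Applying (W) backwards along the relays gives:

- **(R)** If $D$ contains a vertex $g_{t'}$ of a block with guard $\Gamma'$ in branch $j$, then it contains $\rho_j$ and $g_1,\dots,g_{t'}$ of that block, and $\Gamma'\subseteq D+w$.

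By (W) for the end and by (R), $D$ contains $\Gamma\cup L_t$, the root $\rho_i$, and $g_1,\dots,g_t$. In particular $Y\in B$, so $w\in S$. As $w$ has a neighbor in $D$, we have $w\notin D$. This gives:

- **(C)** If a clause on $Q$ has a successor in $B$, then $Q\not\subseteq D$.

Indeed, either $w\in Q$, or the clause is not open and (T) applies.

Let $\sigma$ be the set of values in $D$. It meets every variable, by (T) and because the pattern meets the variable of $w$, if there is one. By (C) for the trunk and for branch $i$, it is a cell that reaches step $t$. By Lemma 3.4, so is $\sigma+w$.

Let $u\in D$ be a neighbor of $w$. It is not a value, since $\sigma+w$ is a cell. It is no $z_j$, since $\rho_i\in D$. It is not a token, since $Y$ has no successor and $D$ contains a value of every variable. So $u$ is a witness $\neg w$ in an open class $C$. By (W), all vertices named by the witnesses of $C$ lie in $D+w$.

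Thus $C$ is not a clause on a static set. It belongs to some branch $j$ and some block with guard $\Gamma'$. By (W) and (R), $\rho_j\in D$ and $\Gamma'\subseteq\sigma+w$. There are three possibilities.

- The block is earlier than the current one. This is impossible because $\sigma+w$ reaches step $t$.
- The block is later. Then the seal on $\Gamma+\rho_j$ in branch $j$ contradicts (C).
- It is the current block. Since $w\notin\Gamma$, the class $C$ is the clause of a step $t'$ with $w\in L_{t'}\subseteq\sigma+w$. This forces $t'>t$. By (R), $D$ contains $g_t$ of branch $j$, and the clause of step $t$ in that branch contradicts (C).

*Case 4: all three branches lie in $B$.* Let $S=\{z_0,z_1,z_2\}$. By (T), $D$ contains a clock value $c_j$. Each branch $i$ has a seal on $\{c_j,\rho_i\}$, so by (T) no root is in $D$. To dominate $S$, the set $D$ must then contain $1^+$, $2^+$ and one of $1^-,2^-$. This is impossible.

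*Case 5: the branches with index in a nonempty proper subset $J\subset\{0,1,2\}$ lie in $B$, and the others miss $B$.* Here $Y\in B$, since otherwise the $z_j$ would be isolated. Choose $i\notin J$. Let $S$ consist of $\rho_i$, all witnesses $\neg\rho_j$ in $G_B$, and, for $v=1,2$, the sign $v^-$ if $v\in J$ and $v^+$ if $v\notin J$.

To dominate $\rho_i$, the set $D$ contains some $z_j$ with $j\in J$, and hence no root. By (W), it contains no ordinary vertex of a class with a witness $\neg\rho_{j'}$ for any $j'$. In particular, it contains no witness of a sign.

If $j\ne0$, then $z_j$ excludes $j^+$, so $j^-$ can be dominated only by $z_0$. Thus $z_0\in D$ in any case, and $i\in\{1,2\}$. Now $i^+\in S$ is not dominated, because $i^-$ is adjacent to $z_0$ and $z_i$ is not in $G_B$.

This proves the first claim. For the second, take the tokens of $I_B$, omitting those in the first classes of branches 1 and 2. In Case 3, add the witnesses $\neg g_{t'-1}$ of the relays.

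The chosen tokens are adjacent to the ordinary vertices of different classes, none of which meets $S$. An added witness is adjacent only to the token following its own relay and to $g_{t'-1}$, whose class meets $S$. So all these neighborhoods are disjoint.

Every class of $B$ other than $Y$ and the clock has a token. This token is missing from $I_B$ only if the preceding class meets $S$. Apart from the relays for which we added a witness, $S$ meets $O(1)$ classes. Hence we have chosen $|B|-O(1)$ vertices. □

**Theorem 4.4.**

1. *$\mathrm{Hall}_1$ is PPAD-complete. There is a constant $r$ such that it is PPAD-hard even on instances that have no objection, in which every edge has $r$ vertices, every $H_i$ has at most $r$ edges, and every vertex lies in at most two edges.*
2. *With no bound on the edge size, $\mathrm{Hall}_\lambda$ is PPAD-complete for every polynomial $\lambda(n)\ge1$.*

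*Proof.* Membership is Theorem 2.1. For hardness we reduce from Lemma 2.3.

Let $G$ have $n$ classes and let $\Lambda$ be a positive integer. Replace each vertex of $G$ by $\Lambda$ hypergraph edges, its *copies*. For every pair of copies of adjacent vertices, create a hypergraph vertex that lies in exactly these two. Pad all copies with private vertices to a common size $O(\Lambda)$. Two different copies then meet exactly if they come from adjacent vertices.

Let $H_i$ consist of the copies of the vertices of class $i$. An SDR gives an independent transversal, and hence a solution by Lemma 4.2.

For $|B|=1$, let $M_B$ be a single edge of $H_B$, which admits no objection. Otherwise let $M_B$ consist of all copies of the vertices of $I_B$. This is a matching computable in polynomial time.

Suppose that a matching $K\subseteq H_B$ pins $M_B$. Let $D$ be the independent set of vertices that have a copy in $K$. If $D$ dominates $I_B$, then $|K|\ge|B|$ and $D$ yields a solution, by Lemma 4.3.

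Otherwise some $u\in I_B$ has no neighbor in $D$, so all $\Lambda$ copies of $u$ lie in $K$. The vertices from the second part of Lemma 4.3 have disjoint closed neighborhoods. Each of them other than $u$ therefore requires its own further edge of $K$. Thus
$$|K|\ge\max\{\Lambda,\ \Lambda+|B|-\kappa-1\}.$$

For the first statement take $\Lambda=\kappa+1$. Then $|K|\ge|B|$ in both cases, so there is no objection, and all sizes are constant.

For the second take $\Lambda=n\lambda(n)$. An objection has $|K|<\Lambda$, so its set $D$ dominates $I_B$ and yields a solution. □

**Corollary 4.5.** *There is a constant $d$ for which the following task is PPAD-hard. Given are a partitioned directed hypergraph with parts of size at most $d$, and a circuit. For every nonempty set $B$ of non-spare parts of $V$, the circuit correctly returns a matching that certifies $\operatorname{imw}(\bigcup_{P\in B}H_P)\ge|B|$. Find a hyperassignment.*

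*Proof.* Take an instance from the first part of Theorem 4.4, with $r\ge2$. For each $H_i$ create a part $V_i$ that is a copy of $\{1,\dots,r\}^r$. For each hypergraph vertex $\omega$ create a part $W_\omega$ of size $r^{r-1}$. If $\omega$ is the $j$-th vertex of the $k$-th edge of $H_i$, add the hyperarc
$$\{z\in V_i:z_k=j\}\cup W_\omega .$$

Tails belonging to different edges of $H_i$ intersect, while the $r$ tails of one edge partition $V_i$. So the configurations of $V_i$ correspond exactly to the edges of $H_i$, and their heads intersect as those edges do. The matchings $M_B$ therefore remain correct certificates.

An SDR exists by Theorem 1.3, so $|W|\ge\sum_i|V_i|$. Add spare parts until $|V|=|W|$. Every hyperassignment gives an SDR, and we can take $d=r^r$. □
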